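\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\bX}{\mathbf{X}}

\begin{document}

\title{Short Regret Proofs for Structured Thompson Sampling in Dense mmWave Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit \texttt{mmDPT-TS}, the Thompson sampling algorithm of Wang et al.\ for routing the requests of $M$ users to $N$ access points with buffers of size $S$. Their main theorem bounds its Bayesian regret by $\mathcal{O}(S^3M^2N^2\sqrt{T\log T})$. The statement needs a further hypothesis: a one-queue instance meets its assumptions and has regret at least $T^{3/4}/5$. We give two short proofs of the corrected statement. In the queueing model as formulated, the linear program behind the algorithm has the same optimizer for every posterior sample, so one telescoping sum bounds the regret. A coupling gives the claimed rate under an explicit condition on the prior, and the instance shows that this condition is sharp in $T$. For arbitrary kernels and planners, we prove the claimed rate whenever the bias span has the order asserted by Wang et al., even if only in third moment. Neither proof uses confidence sets.
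\end{abstract}

\section{Introduction}

\IEEEPARstart{D}{ense} millimeter wave (mmWave) networks compensate for fragile links by placing several access points (APs) within reach of every user. A controller must then choose an AP for each request, usually without knowing how reliable the links are. Wang, Xiong, Zhang, Zeng, Li and Panwar \cite{wang} derive an index policy for this problem from a linear program (LP), and learn that policy by Thompson sampling (TS). Their main result \cite[Theorem~2]{wang} is the Bayesian regret bound
\begin{equation}\label{eq:claim}
R(T)=\mathcal{O}\big(S^3M^2N^2\sqrt{T\log T}\big),
\end{equation}
where $S$ is the buffer size, written $S_{\max}$ there. We ask: \emph{when does \eqref{eq:claim} hold, and how little is needed to prove it?}

\noindent\textbf{Limitations of Existing Proofs.} The proof in \cite{wang} follows Ouyang et al.\ \cite{ouyang} and the restless bandit analysis of Akbarzadeh and Mahajan \cite{am}, which are the closest earlier works. It groups episodes into macro episodes, builds confidence sets as in \cite{jaksch,osband}, and treats their failure separately. Xu and Tewari \cite{xu} use a simpler schedule, but thereby analyze a different algorithm. The recent minimax analysis of Goo and Hong \cite{goo} concerns finite horizons and also relies on confidence sets.

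The polynomial factor in \eqref{eq:claim} rests on one more step, \cite[Lemma~1]{wang}, which bounds the span of the bias function by $(S^2+S)MN/2$ regardless of the traffic and channel rates. That lemma is false. So is \eqref{eq:claim} when the prior and the initial state are unrestricted (Proposition~\ref{prop:counter}). We therefore cannot prove \eqref{eq:claim} exactly as printed. We prove it in every case where the conclusion of that lemma holds up to a constant, and in further cases.

\noindent\textbf{Short Proofs for \texttt{mmDPT-TS}.} Our contributions are the following. No result of \cite{wang} is used, and its separate theorem on asymptotic optimality is not considered.
\begin{itemize}
\item \textbf{A Proof Without Estimation.} In the queueing model of \cite{wang}, all posterior samples produce the same policy. The regret is then the transient of one Markov chain. Bounding it needs no posterior identity, no episode count and no concentration inequality (Theorem~\ref{thm:queue}).
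\item \textbf{A Proof for Arbitrary Planners.} One may wish to change the LP, or to put a prior on general kernels. An independent argument covers both changes, using one counting fact and one exponential moment (Theorem~\ref{thm:general}).
\item \textbf{The Missing Hypothesis.} We give conditions on the traffic and channel rates that imply \eqref{eq:claim} with no assumption on the span (Theorem~\ref{thm:queue}(b) and Lemma~\ref{lem:span}). Section~\ref{sec:examples} gives a lower bound matching the first of these.
\end{itemize}

\section{System Model and Problem Formulation}

\subsection{System Model}

There are $Q:=MN$ links $i=(m,n)$, one for each user $m$ and AP $n$. In slot $t$, link $i$ holds $X_i(t)\in\{0,\dots,S\}$ requests, where $S\ge1$. The indicator $G_m(t)$ of a new request from user $m$ has mean $p_m>0$. Link $i$ can deliver $D_i(t)\in\{0,1,\dots\}$ packets. Given the system parameters, all the $G_m(t)$ and $D_i(t)$ are independent, with laws that do not depend on $t$.

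\subsection{MDP-based Problem Formulation}

\textbf{State and Cost.} The state is $\bX(t)=(X_i(t))_i$, and $\bX(1)$ is fixed but arbitrary. A state $\mathbf{x}$ costs $c(\mathbf{x})=\sum_ix_i\in[0,SQ]$.

\textbf{Action.} The routing decisions $A_i(t)\in\{0,1\}$ satisfy
\begin{equation}\label{eq:constraints}
\sum_nA_{mn}(t)\le1\quad\forall m,\qquad\qquad\sum_mA_{mn}(t)\le B\quad\forall n.
\end{equation}

\textbf{Queueing Model.} The queues of \cite[Section~II]{wang} evolve as\footnote{The transition probabilities listed in \cite{wang} omit the cap at $S$ and the case of action $1$ without a request. Equation \eqref{eq:queue} supplies both.}
\begin{equation}\label{eq:queue}
X_i(t+1)=\min\big\{S,\ (X_i(t)-D_i(t))^++A_i(t)G_m(t)\big\}.
\end{equation}
For $z=(s,a)$, the kernel $\theta_i(\cdot|z)$ is the law of the right-hand side with the constants $s,a$ in place of $X_i(t),A_i(t)$. We write $\theta=(\theta_i)_i$.

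\textbf{General Model.} Here each $\theta_i$ is an arbitrary kernel on $\{0,\dots,S\}$. Given the past and the current action, the links move independently according to their kernels. The regret calculation in \cite{wang} is carried out in this model.

Logarithms are natural unless marked, and $\TV$ denotes total variation distance.

\section{Index Policy Analysis}

\subsection{The Relaxed Problem}

Given $\theta$, the LP of \cite{wang} chooses a probability measure $\omega_i$ on the pairs $z=(s,a)$ for each link:
\begin{equation}\label{eq:lp}
\begin{aligned}
\min_\omega\quad&\sum_{i,s,a}s\,\omega_i(s,a)\\
\text{s.t.}\quad&\sum_{n,s}\omega_{mn}(s,1)\le1\quad\forall m,\qquad\sum_{m,s}\omega_{mn}(s,1)\le B\quad\forall n,\\
&\sum_a\omega_i(s,a)=\sum_z\omega_i(z)\,\theta_i(s|z)\quad\forall i,s.
\end{aligned}
\end{equation}
No constraint requires that any request be routed. This has the following consequence.

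\begin{lemma}\label{lem:lp}
For every $\theta$ of the queueing model, the unique optimizer of \eqref{eq:lp} is given by $\omega_i(0,0)=1$ for all $i$.
\end{lemma}
\begin{proof}
This point is feasible because $\theta_i(0|0,0)=1$, and its value is $0$. Hence every optimizer is supported on $s=0$. Its balance equation at $s=1$ reads $0=p_m\,\omega_i(0,1)$.
\end{proof}

\subsection{The Index Policy}

The index of link $i$ in state $s$ is $\omega_i(s,1)/\sum_a\omega_i(s,a)$, computed from an optimizer of \eqref{eq:lp}. The index policy $\pi_\theta$ \cite[Algorithm~1]{wang} scans the links of users with a new request in decreasing order of index. It routes a request whenever \eqref{eq:constraints} permits, even if the index is zero.

The value of $0/0$ and the treatment of ties are left open in \cite{wang}. We allow any fixed rule that settles them from $\omega$, the current state and the current requests. The \emph{default rule} reads $0/0$ as $0$ and breaks ties by a fixed order of the links.

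\begin{remark}\label{rem:lp}
By Lemma~\ref{lem:lp}, in the queueing model $\pi_\theta$ does not depend on $\theta$. A small regret against this benchmark therefore says little about learning. This is our reason for also treating arbitrary planners.
\end{remark}

\section{Structured Reinforcement Learning}

\subsection{The Algorithm \texttt{mmDPT-TS}}

\textbf{Episodes.} The true kernel $\theta^*$ is drawn from the prior. Let $z_i(t)=(X_i(t),A_i(t))$, and let $C_i(t,z)$ count the slots $u<t$ with $z_i(u)=z$. Episode $k$ starts at $t_k$ and has length $T_k=t_{k+1}-t_k$. Here $t_1=T_0=1$ and\footnote{We take $T_k$ from the text of \cite{wang} and the stopping test from the loop of its Algorithm~2. This is the schedule of \cite{ouyang}.}
\begin{equation}\label{eq:stop}
t_{k+1}=\min\{t>t_k:\ t>t_k+T_{k-1}\ \text{ or }\ C_i(t,z)>2C_i(t_k,z)\text{ for some }i,z\}.
\end{equation}
All counts start at zero, so the first episode lasts one slot.

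\textbf{Policy Execution.} The first episode uses any policy. Each episode $k\ge2$ draws $\theta^k$ from the current posterior and follows $\pi_{\theta^k}$.

\textbf{General Planners.} In the general model, $\theta\mapsto\pi_\theta$ may be any measurable map to stationary, possibly randomized, policies. Scanning a random set of users with a known law is one such randomization. The posterior is the conditional law of $\theta^*$ given all observations. For independent link priors, it is computed by the linkwise update of \cite{wang}.

\subsection{The Learning Regret}

Let $P_\theta$ be the transition matrix of the state when $\pi_\theta$ is run in the system $\theta$. We keep the standing assumption of \cite{wang}.

\begin{assumption}\label{as:bellman}
For almost every $\theta$ under the prior, there are a constant $J(\theta)$ and a function $V_\theta$, measurable in $\theta$, such that
\begin{equation}\label{eq:bellman}
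c=J(\theta)+V_\theta-P_\theta V_\theta .
\end{equation}
\end{assumption}

Integrating \eqref{eq:bellman} shows that $J(\theta)\in[0,SQ]$ is the mean of $c$ under any invariant law of $P_\theta$. The regret and the span are
\[
R(T)=\E\Big[\sum_{t=1}^Tc(\bX(t))-TJ(\theta^*)\Big],\qquad h(\theta)=\max V_\theta-\min V_\theta .
\]
We take $T\ge2$. In the queueing model, put
\[
\sigma_i=(1-p_m)\,\Prob(D_i(t)\ge1\mid\theta^*).
\]
This is the probability that link $i$ can deliver a packet while its user is silent.

\begin{theorem}\label{thm:queue}
In the queueing model, under Assumption~\ref{as:bellman}, the following hold for every prior.
\begin{itemize}
\item[(a)] With any rule for $0/0$ and ties, $R(T)\le SQ+\E\,h(\theta^*)$.
\item[(b)] With the default rule, $R(T)\le SQ+8S^3\sum_i\E\min\{T,1/\sigma_i\}$.
\item[(c)] With the default rule, $R(T)\le0$ if the queues start empty and the first slot uses the index policy.
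\end{itemize}
\end{theorem}

Part (a) gives \eqref{eq:claim} whenever $\E\,h(\theta^*)=\mathcal{O}(S^3Q^2)$, which is weaker than the span bound used in \cite{wang}. Part (b) gives \eqref{eq:claim}, with a factor $MN$ to spare, whenever
\begin{equation}\label{eq:condition}
\max_i\ \E\min\{T,1/\sigma_i\}=\mathcal{O}\big(\sqrt{T\log T}\big).
\end{equation}

\begin{theorem}\label{thm:general}
In the general model, under Assumption~\ref{as:bellman}, let $H=(\E\,h(\theta^*)^3)^{1/3}$ and $d=S+1$. For every prior and every planner,
\[
R(T)\le3(H+SQ)\sqrt{dQT\log T}+18HQ\sqrt{dT(d+\log T)}.
\]
In particular, \eqref{eq:claim} holds whenever $H=\mathcal{O}(S^2MN)$.
\end{theorem}

In light traffic, the span bound of \cite{wang} can be restored for every planner by inserting a rate.

\begin{lemma}\label{lem:span}
Let $\lambda=\sum_mp_m$, and suppose that $\Prob(D_i(t)\ge1)\ge2\lambda+\gamma$ for all $i$ and some $\gamma>0$. Under the dynamics \eqref{eq:queue}, every stationary policy obeying \eqref{eq:constraints} admits a solution of \eqref{eq:bellman} with span at most $(S^2+S)Q/(2\gamma)$.
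\end{lemma}

The proofs of these three statements are independent of one another and appear in Section~\ref{sec:app}.

\subsection{Proof Sketch of Theorem~\ref{thm:general}}

\textbf{Regret Decomposition.} Equation \eqref{eq:bellman} leaves a charge for each episode and, in each slot, the distance between the sampled and true kernels.

\textbf{Bounding the Number of Episodes.} Episode lengths increase unless a count doubles. Hence no length occurs often, and few episodes fit into $T$ slots.

\textbf{Bounding the Model Mismatch.} A single random variable $W$ bounds the squared distance at the $j$th visit to any pair by $(2W+1)/j$. An exponential moment bounds $\E W$. No visit number occurs often, so the same counting fact sums the distances.

\begin{remark}
Theorem~\ref{thm:general} streamlines an existing method. Its Bellman step and inequality \eqref{eq:transfer} come from \cite{ouyang}, which builds on the posterior identity of \cite{osband}. Comparing product kernels one factor at a time follows \cite{factored,am}. The doubling count is from \cite{jaksch}, and the union bound over subsets is from \cite{weissman}. Bounding a maximum by an exponential moment is classical \cite{blm}. What changes is that one counting fact serves both sums, and that $W$ replaces the confidence sets and their failure events. Also, a moment of the span suffices. The analyses in \cite{ouyang,am} need a uniform bound, which can fail for continuous priors \cite[Appendix~B]{fruit}.

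Theorem~\ref{thm:queue}(b) and Lemma~\ref{lem:span} use standard monotone coupling and drift arguments \cite{dopper,mt}. See \cite{agr} for rate-dependent bias bounds in another controlled queue. We know of no earlier statement of Lemma~\ref{lem:lp} or of its consequence for \texttt{mmDPT-TS}.
\end{remark}

\section{Examples}\label{sec:examples}

\textbf{Uniform Priors.} Let $p_m$ and $\Prob(D_i(t)\ge1\mid\theta^*)$ be independent and uniform on $(0,1)$. Then $\E\,\sigma_i^{-1/2}=4$. Since $\min\{T,1/\sigma\}\le\sqrt{T/\sigma}$, Theorem~\ref{thm:queue}(b) gives $R(T)\le SQ+32S^3Q\sqrt T$ from every initial state.

\textbf{A Slow Link.} The next instance has one AP, so every request is routed to it. The conclusion is thus unaffected by how the index is defined.

\begin{proposition}\label{prop:counter}
Let $M=N=B=S=1$ and $X(1)=1$, and use the index policy in the first slot. Draw $x$ from any law on $(0,1/2]$, and set $p_1=x$ and $\Prob(D(t)\ge1\mid x)=x/(1-x)$. Then Assumption~\ref{as:bellman} holds, $\sigma=x$, $h(\theta^*)=1/(2x)$, and
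\[
R(T)\ge\tfrac15\,\E\min\{T,1/\sigma\}.
\]
If $x=U^4/2$ with $U$ uniform on $(0,1)$, then $R(T)\ge T^{3/4}/5$ for all $T$.
\end{proposition}
\begin{proof}
By \eqref{eq:queue}, the state flips with probability $x$ in either direction. So $J=1/2$ and $V(s)=s/(2x)$ solve \eqref{eq:bellman}, and $\E[X(t)\mid x]=\frac12+\frac12(1-2x)^{t-1}$. Therefore
\[
R(T)=\E\,\frac{1-(1-2x)^T}{4x}\ge\E\,\frac{1-e^{-2xT}}{4x}\ge\frac{1-e^{-2}}4\,\E\min\{T,1/x\},
\]
where the last step holds because $y\mapsto1-e^{-2y}$ is increasing and concave. Finally, $(1-e^{-2})/4>1/5$ and $\Prob(U^4/2\le1/T)\ge T^{-1/4}$.
\end{proof}

For this instance, \cite[Lemma~1]{wang} asserts a span of at most $1$. The prior does not depend on $T$, so \eqref{eq:claim} fails even with a prior-dependent constant. The proposition also shows that, for one link, no condition on the law of $\sigma$ weaker than \eqref{eq:condition} guarantees \eqref{eq:claim}.

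\section{Conclusion}

The regret bound for \texttt{mmDPT-TS} needs a hypothesis on the prior or on the initial state. In the queueing model, it then follows from the form of the LP optimizer and the transient of one Markov chain. For general kernels and planners, it follows from a moment bound on the span. Polynomial span bounds for state-dependent index policies beyond light traffic are not established here.

\section{Appendix}\label{sec:app}

\subsection{Proof of Theorem~\ref{thm:queue}}

Each posterior is absolutely continuous with respect to the prior, so every sample is a queueing kernel. By Lemma~\ref{lem:lp}, the algorithm follows $\pi_{\theta^*}$ from slot $2$ on. The first slot contributes at most $SQ$ to the regret.

\textbf{Part (a).} Given $\theta^*$, the process $(\bX(t))_{t\ge2}$ is a Markov chain with matrix $P_{\theta^*}$. Summing \eqref{eq:bellman} gives
\[
\E\Big[\sum_{t=2}^T\big(c(\bX(t))-J(\theta^*)\big)\,\Big|\,\theta^*\Big]=\E\big[V_{\theta^*}(\bX(2))-V_{\theta^*}(\bX(T+1))\,\big|\,\theta^*\big]\le h(\theta^*).
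\]

\textbf{Part (b).} Condition on $\theta^*$. Under the default rule all indices vanish, so for $t\ge2$ the action is a fixed function of the current requests. Run a second copy $\mathbf{Y}(t)$, $t\ge2$, on the same requests and deliveries, with $\mathbf{Y}(2)$ drawn independently from an invariant law of $P_{\theta^*}$. Then $\E\,c(\mathbf{Y}(t))=J(\theta^*)$. The conditional regret is thus at most
\begin{equation}\label{eq:couple}
SQ+S\sum_i\E\,\#\{2\le t\le T:\ X_i(t)>Y_i(t)\}.
\end{equation}

Fix a link $i=(m,n)$ and drop its subscript. The variables
\[
\xi(t)=A(t)G_m(t)-\min\{D(t),S\},\qquad t\ge2,
\]
are i.i.d., with $|\xi|\le S$ and $\E\,\xi^2\ge\sigma$. Let $Z(t)=\sum_{u=2}^{t-1}\xi(u)$, and let $\tau$ be the number of steps this walk takes to leave $(-S,S)$.

Suppose that $X(t+1)>Y(t+1)$. Then $X(t)>Y(t)$, because \eqref{eq:queue} is monotone in the queue length. Also $X(t)>D(t)$, since otherwise $X(t+1)=A(t)G_m(t)\le Y(t+1)$. Finally $Y(t+1)<S$, so the cap does not act on $Y$. Consequently
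\[
X(t+1)-X(t)\le\xi(t)\le Y(t+1)-Y(t).
\]
The slots with $X(t)>Y(t)$ therefore form an initial interval, on which
\[
1-S\le X(t)-X(2)\le Z(t)\le Y(t)-Y(2)\le S-1.
\]
So the count in \eqref{eq:couple} is at most $\min\{\tau,T\}$.

Choose $\eta\in\{-1,1\}$ with $\eta\,\E\,\xi\ge0$. Each step from inside $(-S,S)$ raises $(S+\eta Z)^2$ in conditional mean by
\[
2(S+\eta Z)\,\eta\,\E\,\xi+\E\,\xi^2\ge\sigma .
\]
This square starts at $S^2$ and is at most $9S^2$ up to and including the exit step. Hence $\sigma\,\E\min\{\tau,T\}\le8S^2$. Each link thus contributes at most $S\min\{T,8S^2/\sigma\}\le8S^3\min\{T,1/\sigma\}$ to \eqref{eq:couple}. Averaging over $\theta^*$ proves (b).

\textbf{Part (c).} Start the stationary copy in slot $1$. Monotonicity gives $X_i(t)\le Y_i(t)$ for all $i$ and $t$, so $R(T)\le0$. \qed

\subsection{Proof of Lemma~\ref{lem:span}}

Let $P$ be the transition matrix of the policy, and let $L(\mathbf{x})=\sum_ix_i(x_i+1)/2$. If $D_i\ge1$, service on link $i$ lowers $L$ by at least $x_i$. Each arrival then raises $L$ by at most $c(\mathbf{x})+1$, and at most $\lambda$ arrivals are expected. Hence
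\[
PL-L\le-(\lambda+\gamma)c+\lambda .
\]
The right-hand side is at most $-\gamma c$ away from the empty state. So the expected cost accumulated from $\mathbf{x}$ until the system empties is at most $L(\mathbf{x})/\gamma$. In particular, the chain has a single recurrent class, and for any such finite chain \eqref{eq:bellman} has a solution \cite[Chapter~8]{puterman}. Integrating the drift inequality against the invariant law gives $J<1$.

Summing \eqref{eq:bellman} shows that $V(\mathbf{x})-V(\mathbf{0})$ is the expected total of $c-J$ until the system empties. Each summand lies in $[0,c]$. Thus $0\le V(\mathbf{x})-V(\mathbf{0})\le L(\mathbf{x})/\gamma\le(S^2+S)Q/(2\gamma)$. \qed

\subsection{Proof of Theorem~\ref{thm:general}}

Assume $H<\infty$. Let $K\ge2$ be the number of episodes started by slot $T$, and truncate the last one at $T$. We use two facts.

First, given the observations at the start of episode $k\ge2$, the kernels $\theta^k$ and $\theta^*$ have the same law. Those observations also decide whether $k\le K$. So for nonnegative functions $f_k$ determined by them,
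\begin{equation}\label{eq:ps}
\E\sum_{k=2}^Kf_k(\theta^k)=\E\sum_{k=2}^Kf_k(\theta^*).
\end{equation}
Since $T_k\le T_{k-1}+1$, the choice $f_k=(T_{k-1}+1)f$ gives, for every $f\ge0$,
\begin{equation}\label{eq:transfer}
\E\sum_{k=2}^KT_kf(\theta^k)\le\E\big[(T+K-1)f(\theta^*)\big].
\end{equation}

Second, suppose that no value occurs more than $g$ times among positive integers $a_1,\dots,a_r$. Then the $j$th smallest is at least $j/g$, and so
\begin{equation}\label{eq:count}
\sum_ja_j\ge\frac{r^2}{2g},\qquad\qquad\sum_ja_j^{-3/4}\le4g^{3/4}r^{1/4}.
\end{equation}

\subsubsection{Regret decomposition}
For a slot $t$ of episode $k\ge2$, write $V_k=V_{\theta^k}$, $h_t=h(\theta^k)$ and
\[
\Delta_i(t)=\TV\big(\theta_i^k(\cdot|z_i(t)),\,\theta_i^*(\cdot|z_i(t))\big).
\]
By \eqref{eq:bellman},
\[
c(\bX(t))=J(\theta^k)+\big[V_k(\bX(t))-V_k(\bX(t+1))\big]+\big[V_k(\bX(t+1))-(P_{\theta^k}V_k)(\bX(t))\big].
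\]
The first bracket sums to at most $h(\theta^k)$ over the episode. For the second, condition on $\theta^*$, the samples so far and the trajectory up to $\bX(t)$. Both of its terms then average over the same law of the action. For each action, they are the means of $V_k$ under two product measures. Coupling the factors separately shows that these measures are at distance at most $\sum_i\Delta_i(t)$. So the second bracket has mean at most $\E\sum_ih_t\Delta_i(t)$.

Apply \eqref{eq:transfer} to $J$ and \eqref{eq:ps} to $h$, and charge $SQ$ for the first slot. This gives
\begin{equation}\label{eq:decomp}
R(T)\le\E\big[K\,(SQ+h(\theta^*))\big]+\sum_i\E\sum_{t=2}^Th_t\Delta_i(t).
\end{equation}

\subsubsection{Bound on the number of episodes}
Call an episode $k<K$ \emph{doubling} if some count more than doubles during it. Episode $1$ is doubling. A count that has done so $j$ times is at least $2^j-1$, and the $2dQ$ counts are below $T$ at time $t_K$. So there are at most $2dQ\log_2T$ doubling episodes.

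Every other $k<K$ has $T_k=T_{k-1}+1$ by \eqref{eq:stop}. Between two occurrences of one length, the sequence must fail to increase. Hence no length occurs more than $g=2dQ\log_2T+1$ times, and \eqref{eq:count} yields
\begin{equation}\label{eq:K}
K\le\sqrt{2gT}\le3\sqrt{dQT\log T}.
\end{equation}

\subsubsection{Bound on the model mismatch}
Fix a link, drop its subscript, and write $\theta_z$ for $\theta_i(\cdot|z)$. Given $\theta^*$, generate the successive transitions out of each pair $z$ from its own i.i.d.\ sequence with law $\theta_z^*$. Let $\hat\theta_{z,j}$ be the empirical law of the first $j$ terms, with $\hat\theta_{z,0}$ any fixed law. Define
\[
F_{z,j}(\theta)=\exp\big(j\,\TV(\theta_z,\hat\theta_{z,j})^2\big),\qquad W=\max_{2\le k\le K}\ \max_z\ C(t_k,z)\,\TV(\theta_z^k,\theta_z^*)^2 .
\]
Hoeffding's inequality \cite{hoeffding} states that an average of $j$ i.i.d.\ indicators exceeds its mean by $\varepsilon>0$ with probability at most $e^{-2j\varepsilon^2}$. Applying it to the $2^d$ sets of states gives $\Prob(F_{z,j}(\theta^*)>y)\le\min\{1,2^dy^{-2}\}$. Integrating over $y>0$, we get $\E F_{z,j}(\theta^*)\le2^{1+d/2}\le2^d$.

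By the triangle inequality and convexity,
\[
e^{W/4}\le\frac12\sum_{k=2}^K\sum_z\Big(F_{z,C(t_k,z)}(\theta^k)+F_{z,C(t_k,z)}(\theta^*)\Big).
\]
The function $F_{z,C(t_k,z)}$ is known at the start of episode $k$, so \eqref{eq:ps} applies and
\[
\E\,e^{W/4}\le T\sum_z\sum_{j=0}^{T-1}\E F_{z,j}(\theta^*)\le2d\,2^dT^2\le4^dT^2 .
\]
Jensen's inequality now gives $\E[2W+1]\le8\log(4^dT^2)+1\le16(d+\log T)$.

Let $a_t=C(t,z(t))+1$ be the number of the visit made in slot $t$. During episode $k\ge2$, rule \eqref{eq:stop} ensures $a_t\le2C(t_k,z(t))+1$, and hence $a_t\Delta(t)^2\le2W+1$. No value of $a_t$ occurs more than $2d$ times. By \eqref{eq:count} and Jensen's inequality,
\[
\E\sum_{t=2}^T\Delta(t)^{3/2}\le4\big(32\,d\,(d+\log T)\big)^{3/4}T^{1/4}.
\]
Also $\E\sum_{t=2}^Th_t^3\le2TH^3$ by \eqref{eq:transfer}. H\"older's inequality with exponents $3$ and $3/2$ gives
\[
\E\sum_{t=2}^Th_t\Delta(t)\le32^{5/6}H\sqrt{dT(d+\log T)}\le18H\sqrt{dT(d+\log T)}.
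\]
Substituting this, \eqref{eq:K} and $\E\,h(\theta^*)\le H$ into \eqref{eq:decomp} proves the theorem. \qed

\end{document}
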